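# Fast Matching of Spherical Gauss-Laguerre Expansions and Its Sharp Accuracy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical Gauss-Laguerre (SGL) expansions are computed mainly in order to be matched: one seeks the rigid motion that maximizes the overlap of two of them. At bandlimit $B$ there are $O(B^3)$ coefficients, whereas exhaustive FFT search takes about $B^6$ operations. We give a randomized algorithm that, for arbitrary real expansions $f$ and $g$, finds the global maximum up to $\varepsilon\|f\|\|g\|$ in $\tilde O(B^4/\varepsilon^2)$ expected operations. Conversely, under the randomized Strong Exponential Time Hypothesis, no algorithm is polynomially faster than $(B/\varepsilon)^3$ when $\varepsilon=B^{-\alpha}$ and $0<\alpha\le1$. Under this hypothesis, exhaustive search can therefore be beaten by a power of $B$ exactly when $\alpha<1$. For rotational matching on the sphere, we lower the cubic cost to $\tilde O(B^2/\varepsilon^2)$, which is quasi-linear in the input for fixed $\varepsilon$. Under the same hypothesis, the cubic exponent is optimal at $\varepsilon=1/B$.

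## 1 Introduction

Following Crowther [1972] and Katchalski-Katzir et al. [1992], molecules are commonly aligned by computing their overlap on a full grid of poses with fast Fourier transforms. The method has been carried over to the rotation group [Kovacs and Wriggers, 2002; Kostelec and Rockmore, 2008] and to five rotational coordinates at once [Ritchie et al., 2008; Padhorny et al., 2016]. The fast SGL Fourier transforms of Prestin and Wülker [2017] were designed to supply the input for such searches.

These transforms can be made quasi-linear in the $O(B^3)$ data. The subsequent search, however, visits about $B^6$ poses. In this work, we determine when the search itself can be made faster.

Let
$$H_{nlm}=N_{nl}\,L_{n-l-1}^{(l+1/2)}(r^2)\,r^l\,Y_{lm}(\vartheta,\varphi),\qquad |m|\le l<n,$$
be the SGL basis functions, normalized with respect to the weight $e^{-r^2}$. As in [Ritchie and Kemp, 2000], we attach half of the weight to each function. Thus $G_{nlm}:=H_{nlm}e^{-r^2/2}$ is an orthonormal basis of $L^2(\mathbb R^3)$. By $\mathcal G_B$ we denote the real-valued functions in the span of the $G_{nlm}$ with $n\le B$.

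**Definition 1.1 (Matching).** Let nonzero $f,g\in\mathcal G_B$ be given by their coefficients, and set
$$C(R,t):=\int_{\mathbb R^3}f(R^{-1}(x-t))\,g(x)\,dx,\qquad R\in SO(3),\ t\in\mathbb R^3 .$$
*Rigid matching with accuracy $\varepsilon$* asks for a pose with $C(R,t)\ge\sup C-\varepsilon\|f\|\|g\|$, where $\|\cdot\|$ is the $L^2$ norm. *Rotational matching* is the same problem with $t=0$ fixed. It is defined likewise for real spherical harmonic expansions of degree less than $B$ on $\mathbb S^2$.

Throughout, $B^{-A}\le\varepsilon\le1$ for an arbitrary fixed $A$, and $\tilde O$ hides powers of $\log B$. Algorithms are randomized and succeed with probability at least $2/3$. An *operation* is an arithmetic step, a comparison, or an evaluation of an elementary function. When we count *bit operations*, we use a random access machine and coefficients with $O(\log B)$ bits.

Our lower bounds assume the randomized *Strong Exponential Time Hypothesis* (SETH; see [Impagliazzo and Paturi, 2001]). It states that for every $\delta>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT with $n$ variables in time $O(2^{(1-\delta)n})$.

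The cost depends on how strongly the spectrum of $f$ concentrates on spheres. With the unitary Fourier transform $\mathcal F$, put
$$P_f(r):=\frac1{\|f\|^2}\int_{|\xi|=r}|\mathcal Ff|^2\,dS,\qquad \kappa(f):=\frac{\sqrt B}{4}\,\sup_r P_f(r).$$
We shall see that $3/64\le\kappa(f)\le B$ always holds. Our main result is the following.

**Theorem 1.2 (Threshold).** *Assume SETH and fix $\alpha>0$. Rigid matching with accuracy $B^{-\alpha}$ can be done in $O(B^{6-\delta})$ bit operations for some $\delta>0$ if and only if $\alpha<1$. For inputs restricted by $\kappa(f)\le B^\beta$, where $0<\beta\le1$, the condition becomes $2\alpha+\beta<3$.*

It rests on two quantitative statements, the first of which is unconditional.

**Theorem 1.3.** *Rigid matching can be done with an expected number of $\tilde O(\kappa(f)B^3/\varepsilon^2)$ operations. For all inputs, this is $\tilde O(B^4/\varepsilon^2)$.*

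**Theorem 1.4.** *Assume SETH. Let $\alpha>0$, $0<\beta\le1$, and $z:=\max\{0,3-2\alpha-\beta\}<2$. For no $\delta>0$ can rigid matching with accuracy $B^{-\alpha}$ be done in $O(B^{6-3z/2-\delta})$ bit operations on all inputs with $\kappa(f)\le B^\beta$.*

For $\beta=1$ and $\alpha\le1$, we have $B^{6-3z/2}=(B/\varepsilon)^3$. The same tools apply to rotations alone.

**Theorem 1.5.** *(i) Rotational matching on $\mathbb S^2$ can be done with an expected number of $\tilde O(B^2/\varepsilon^2)$ operations. The same bound holds in $\mathcal G_B$ after $O(B^3)$ operations spent on each function separately.*

*(ii) Under SETH, for no $\delta>0$ can rotational matching on $\mathbb S^2$ with accuracy $1/B$ be done in $O(B^{3-\delta})$ bit operations.*

We are not aware of published worst-case bounds with exponent below six for rigid matching, or below three on the sphere. Rangan et al. [2020] accelerate the evaluation of a grid of poses by factorizing the translation kernel. Kruse et al. [2026] refine low-frequency rotational candidates by Newton's method and alternate with translational searches. Mickelin et al. [2026] change the objective to a sliced Wasserstein distance. Korman et al. [2011] bound the number of pixels that must be read for approximate image matching. Conditional lower bounds are known for polygon placement [Künnemann and Nusser, 2022], where the input is combinatorial rather than bandlimited.

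Our algorithms use the sparse FFT [Goldreich and Levin, 1989; Gilbert et al., 2005; Hassanieh et al., 2012], which has been applied to finding shifts of random codes [Andoni et al., 2013]. Our reductions store truth values in residues modulo primes, an idea from [Stockmeyer and Meyer, 1973] and [Plaisted, 1984].

Section 2 collects properties of bandlimited functions. Section 3 develops the algorithms, and Section 4 proves the lower bounds and Theorem 1.2. Section 5 discusses the scope of the results.

## 2 Bandlimited SGL expansions

We may assume that $B$ is large. A quantity is *negligible* if it is $O(B^{-A'})$ for every fixed $A'$. We write $\mathrm e(x):=e^{2\pi ix}$.

The polynomial $H_{nlm}$ has degree $d=2n-l-2$. The function $G_{nlm}$ is an eigenfunction of $-\Delta+|x|^2$ with eigenvalue $2d+3$, and of $\mathcal F$ with eigenvalue $(-i)^d$.

From now on, every function $f(x)$ on $\mathbb R^3$, including each basis function, is replaced by $(16B)^{3/4}f(4\sqrt B\,x)$. This preserves norms and merely rescales $t$. In the new units, $\kappa(f)=B\sup_rP_f(r)$. With $a:=\mathcal Ff$ and $b:=\mathcal Fg$, Plancherel's theorem gives
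$$C(R,t)=\int_{\mathbb R^3}a(R^{-1}\xi)\,\overline{b(\xi)}\,e^{-it\cdot\xi}\,d\xi. \tag{1}$$

**Lemma 2.1.** *Let $f,g\in\mathcal G_B$ have norm one, and let $\Xi:=\{\xi\in\mathbb Z^3:|\xi|\le16B\}$.*

*(i) We have $|f(x)|\le(16B)^{3/4}e^{-2B|x|^2}$ for $|x|\ge1$, and $|a(\xi)|\le e^{-|\xi|^2/(128B)}$ for $|\xi|\ge16B$. All directional derivatives of $a$ of orders $0,\dots,B$ are uniformly bounded.*

*(ii) $C(R,t)$ is negligible for $|t|\ge2$. For $t\in[-\pi,\pi]^3$, replacing the integral in (1) by the sum over $\Xi$ causes a negligible error. The sums $\sum_\Xi|a(R^{-1}\xi)|^2$ and $\sum_\Xi|b(\xi)|^2$ lie in $[1/2,2]$.*

*(iii) We have $3/64\le\kappa(f)\le B$.*

*Proof.* In the original units, $f$ and $a$ are unit vectors in the span of the Hermite functions $h_\nu$ with $|\nu|\le2B$. Mehler's formula gives
$$\sum_{|\nu|\le2B}h_\nu(x)^2\le 3^{2B}\sum_\nu3^{-|\nu|}h_\nu(x)^2\le3^{2B}e^{-|x|^2/2}.$$
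Both functions are thus at most $e^{-|x|^2/8}$ in modulus for $|x|\ge4\sqrt B$. Rescaling yields the two tail bounds. It follows that $\int|x|^k|f|\,dx=O(1)$ for $k\le B$, which completes (i).

For every $x$, one of $|x|$ and $|x-t|$ is at least $|t|/2$. Hence $C(R,t)=O(e^{-B|t|^2/4})$ for $|t|\ge2$. By Poisson summation, the sum of the integrand in (1) over $\mathbb Z^3$ equals $\sum_{k\in\mathbb Z^3}C(R,t+2\pi k)$. The terms with $k\neq0$ and those with $\xi\notin\Xi$ are negligible in total. Applying this at $t=0$ to the overlap of a function with itself gives the last claim of (ii).

The eigenvalue bound $2d+3\le4B$ implies $\|\nabla a\|\le1/2$ and $\||\xi|a\|\le8B$. Integration along outward rays gives the trace inequality
$$\int_{|\xi|=r}|u|^2\,dS\le2\|u\|\|\nabla u\|. \tag{2}$$
So $P_f\le1$. By Chebyshev's inequality, $P_f$ has mass at least $3/4$ on $[0,16B]$. This proves (iii). ∎

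Local interpolation allows us to work on grids whose spacing does not depend on $\varepsilon$.

**Lemma 2.2.** *Let $F$ be a function of $D\le6$ real variables with $|\partial_i^{2p}F|\le Mn_i^{2p}$. Consider a product grid with spacings $h_i\le\pi/(2n_i)$, carrying data within $\eta$ of $F$. Interpolate the data at the $(2p)^D$ nodes placed symmetrically around a cell. On the closed cell, the resulting tensor-product polynomial differs from $F$ by $O\big(p^D(\eta+M(\pi/4)^{2p})\big)$.*

*Proof.* Take the nodes $1-p,\dots,p$ and $s\in[0,1]$. The node polynomial has modulus
$$\prod_{k=0}^{p-1}(k+s)(k+1-s)\le4^{-p}(2p)!.$$
The univariate remainder is therefore $O(M(n_ih_i/2)^{2p})$. In each Lagrange basis polynomial, the numerator has modulus at most $(p-1)!\,p!$, and the denominator at least that. The Lebesgue constant on $[0,1]$ is thus at most $2p$. Now interpolate one variable at a time. ∎

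Fast evaluation of SGL expansions at scattered points was studied by Wülker [2018]. We need a version in which the points arrive one by one.

**Lemma 2.3.** *Fix $A'$, and let $f\in\mathcal G_B$ have norm one. After $\tilde O(B^3)$ operations, any value $a(\xi)$ with $|\xi|\le16B$ can be computed within $B^{-A'}$ in $\tilde O(1)$ operations.*

*Proof.* Up to a dilation, $a$ is an SGL expansion with known coefficients. Regard it as a function of $r\in\mathbb R$ and $\vartheta,\varphi\in\mathbb T:=\mathbb R/2\pi\mathbb Z$. We tabulate it at the integers $|r|\le17B$ and at angles spaced by $\pi/(2B)$.

For this we separate variables as in [Prestin and Wülker, 2017]. Each of the three stages consists of $O(B^2)$ Laguerre, associated Legendre, or Fourier sums of length $O(B)$. Each sum is evaluated at $O(B)$ points in $O(B\log^2B)$ operations [Driscoll et al., 1997].

Lemma 2.2 now applies with $p=O(\log B)$. The radial derivatives are bounded by Lemma 2.1(i). The angular derivatives are bounded by Bernstein's inequality, since $a$ is a trigonometric polynomial of degree less than $B$ in each angle. ∎

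For the lower bounds, we must also pass from a given spectrum to SGL coefficients.

**Lemma 2.4.** *Let $B^{c}\le K\le\sqrt B$ for some fixed $c>0$. Suppose that $u$ is smooth, is supported in $|\xi|\le B/K$, and satisfies $\partial^\nu u=O_\nu(BK^{-|\nu|})$ for all $\nu$. Let $u'$ be its orthogonal projection onto the span of the $\mathcal FG_{nlm}$ with $n\le B$. Then $\|u-u'\|$ and $\|\nabla(u-u')\|$ are negligible. Up to a negligible error, the coefficients of $u'$ are $\sum_{\xi\in\mathbb Z^3}u(\xi)\overline{\mathcal FG_{nlm}(\xi)}$.*

*Proof.* The $\mathcal FG_{nlm}$ are eigenfunctions of $\mathcal H:=|\xi|^2/(16B^2)-16\Delta$ with eigenvalues $(2d+3)/B$. These exceed $2$ when $n>B$. Both errors are hence at most $\|\mathcal H^ju\|=O_j(B^3K^{-2j})$ for every $j\ge1$.

Integration by parts gives $\mathcal F^{-1}u(x)=O_j(B^4(K|x|)^{-j})$. The last claim follows from this bound, Lemma 2.1(i), and Poisson summation. ∎

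## 3 Fast matching algorithms

We first recall how the large values of a trigonometric polynomial can be found without computing the others. We then pass from such values to a global maximum, and finally apply both steps to our two problems. In this section, $\|f\|=\|g\|=1$.

### 3.1 Sparse evaluation

The following is a variant of the sparse FFT. We include a proof because we need a uniform error bound and noisy access to the coefficients.

**Lemma 3.1.** *Let $q=O(B)$ be prime and $F(\tau)=\sum_{\xi\in\mathbb Z_q^3}x(\xi)\,\mathrm e(-\xi\cdot\tau/q)$. Suppose that an oracle returns, independently at each call, a random variable $X(\xi)$ with mean $x(\xi)$. Let a number $\mathcal E\ge q^3\sum_\xi\mathbb E|X(\xi)|^2$ be given.*

*Then $\tilde O(1+\mathcal E/\eta^2)$ operations and oracle calls produce a list of values which, extended by zero, is within $\eta$ of $F$ on all of $\mathbb Z_q^3$. The failure probability is at most $B^{-10}$.*

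*Proof.* Choose an integer $J$ for which $J^3$ is of the order of a large constant times $(1+\mathcal E/\eta^2)\log B$.

If $J>q$, average $\lceil J^3/q^3\rceil$ calls for every $\xi$ and apply a full FFT. Each output has variance at most $\mathcal E/J^3$. Medians of the real and imaginary parts over $O(\log B)$ repetitions give the result.

Now let $J\le q$. Draw $\xi_0\in\mathbb Z_q^3$ and $M\in\mathbb Z_q^{3\times3}$ uniformly. Consider the shifts $d=0$ and $d=2^ie_h$, where $0\le i\le\lceil\log_2q\rceil$ and $h=1,2,3$. For each shift, compute by FFT
$$Y_d(\theta):=\frac{q^3}{J^3}\sum_{k\in\{0,\dots,J-1\}^3}X(\xi_0+d+Mk)\,\mathrm e(-k\cdot\theta),\qquad\theta\in\tfrac1{4J}\mathbb Z^3/\mathbb Z^3 .$$

Fix $\tau$. Write the grid point nearest to $M^{\mathrm T}\tau/q$ as $\theta=M^{\mathrm T}\tau/q+\phi$, so that $|\phi|_\infty\le1/(8J)$. The points $\xi_0+d+Mk$ are uniform and pairwise independent as $k$ varies. Therefore
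$$Y_d(\theta)=\mathrm e\big((\xi_0+d)\cdot\tau/q\big)\,\big(F(\tau)D(\phi)+W_d(\phi)\big), \tag{3}$$
where
$$D(\phi):=J^{-3}\sum_k\mathrm e(-k\cdot\phi),\qquad W_d(\phi):=J^{-3}\sum_kW_{d,k}\,\mathrm e(-k\cdot\phi).$$
For fixed $d$, the $W_{d,k}$ are centered, pairwise independent, and of variance at most $\mathcal E$. Moreover, $|D(\phi)|\ge\cos^3(\pi/8)>3/4$.

Since $\phi$ depends on $M$, we bound $W_d$ uniformly over $|\phi|_\infty\le1/(8J)$. Taylor expansion of $\mathrm e(-k\cdot\phi)$ gives
$$\Big(\mathbb E\sup_\phi|W_d(\phi)|^2\Big)^{1/2}\le\sum_{\nu\in\mathbb N_0^3}\frac{(\pi/4)^{|\nu|}}{\nu!}\sqrt{\mathcal E/J^3}\le11\sqrt{\mathcal E/J^3}.$$
With probability at least $3/4$, we thus have $|W_d(\phi)|\le\eta/20$ for all shifts. In that case, call the experiment *good* for $\tau$.

Suppose it is good and $|F(\tau)|\ge\eta$. By (3), the arguments of $Y_d(\theta)/Y_0(\theta)$ give each $2^i\tau_h/q$ modulo one within $1/8$. Each successive $i$ halves the uncertainty in $\tau_h/q$, so these data determine $\tau$. We run this decoding at every $\theta$ and collect the results.

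Repeat the experiment $O(\log B)$ times. With the stated probability, every $\tau$ has a majority of good experiments. All $\tau$ with $|F(\tau)|\ge\eta$ are then collected. For each collected $\tau$, output the medians of the real and imaginary parts of $Y_0(\theta)\mathrm e(-\xi_0\cdot\tau/q)/D(\phi)$. By (3), the error is less than $\eta$. ∎

### 3.2 From sparse grid values to a global maximum

Fix primes $q_j\in[2^{j+2},2^{j+3}]$, and put $\eta:=\varepsilon/\log^8B$ for the rest of this section. The index $j\ge0$ ranges over the $O(\log B)$ scales with $2^j\le32B$.

**Lemma 3.2.** *Let $d\in\{0,3\}$ and $F=\sum_jF_j$ on $\mathbb T^d\times\mathbb T^3$. Suppose that each $F_j=O(1)$ is a real trigonometric polynomial, of degree less than $B$ in each of the first $d$ variables and less than $2^j$ in each of the others. Let values within $\eta$ of $F_j$ be given on the equispaced grid of size $(4B)^d\times q_j^3$, as lists with $S$ nonzero entries in total.*

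*Then a point with $F\ge\max F-\varepsilon/2$ can be found in $\tilde O(B^d+S)$ operations.*

*Proof.* Apply Lemma 2.2 to each $F_j$ with $p=O(\log B)$. The sum $\tilde F$ of the piecewise polynomial interpolants is within $\varepsilon/8$ of $F$. Call a cell *active* if one of its interpolation nodes carries a nonzero value. There are $\tilde O(S)$ active cells.

Over each grid cell of $\mathbb T^d$, subdivide $\mathbb T^3$ dyadically. A cube of side $2\pi2^{-i}$ is split whenever it meets an active cell of some scale $j>i$. An active cell causes $O(1)$ splittings per level, so we obtain $\tilde O(B^d+S)$ leaves.

On a leaf of level $i$, only scales $j\le i$ contribute. Each of these has $O(1)$ breakpoints per axis there. The leaf therefore splits into $O(\log^3B)$ boxes, on each of which $\tilde F$ is a single polynomial of degree $O(\log B)$ in at most six variables.

In a fixed number of variables, systems of polynomial inequalities are decidable in polynomial time, counted either in operations or in bit operations [Renegar, 1992]. Bisection on the value and on the coordinates thus maximizes each polynomial within $\varepsilon/4$ at cost $\tilde O(1)$. We return the best point found. ∎

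### 3.3 Fast rigid matching

We parametrize rotations by
$$R=R_z(\omega_1)R_y(\omega_2)R_z(\omega_3)R_0,\qquad\omega\in\mathbb T^3, \tag{4}$$
where $R_0$ is drawn once from the Haar measure. For each fixed $\omega$, the rotation $R$ is then Haar distributed.

Split $\Xi$ into $\Xi_0:=\{0\}$ and $\Xi_j:=\{\xi\in\Xi:2^{j-1}\le|\xi|_\infty<2^j\}$, and put
$$F_j(\omega,t):=\operatorname{Re}\sum_{\xi\in\Xi_j}a(R^{-1}\xi)\overline{b(\xi)}e^{-it\cdot\xi}.$$
Only spherical harmonics of degree less than $B$ occur in $a$. Hence the $F_j$ are as in Lemma 3.2, with $d=3$. By Lemma 2.1(ii), it suffices to maximize their sum, taking $t$ in $[-\pi,\pi]^3$.

The cost of Lemma 3.1 is governed by the weights
$$w_R(\xi):=8^j|a(R^{-1}\xi)|^2,\qquad\xi\in\Xi_j .$$
These can be very large for particular rotations. On average, however,
$$\mathbb E_R\,w_R(\xi)=\frac{8^jP_f(|\xi|)}{4\pi|\xi|^2}\le\frac{2^j\kappa(f)}{\pi B}=O(\kappa(f)),\qquad\xi\ne0. \tag{5}$$
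Also $w_R(0)=O(1)=O(\kappa(f))$. The algorithm must therefore give each rotation its own budget, without reading all the weights.

Let $\mathsf p$ be the probability distribution on $\Xi$ proportional to $|b|^2$. Set $\Lambda:=100\log B$ and $s:=\lceil16\Lambda/\eta^2\rceil$.

**Algorithm 1: Fast rigid matching**

1. Tabulate $a$ and $b$ by Lemma 2.3, compute the cumulative sums of $\mathsf p$, and draw $R_0$.
2. For each of the $(4B)^3$ grid rotations $R$:
   - Draw $s$ independent frequencies from $\mathsf p$. Let $w_{\max}$ and $\bar w$ be the maximum and the mean of $w_R$ on this sample.
   - For each $j$, apply Lemma 3.1 with $q=q_j$, accuracy $\eta/2$, and $\mathcal E=1024(2+\Lambda)\bar w$. Use $x(\xi)=a(R^{-1}\xi)\overline{b(\xi)}$ if $\xi\in\Xi_j$ and $w_R(\xi)\le w_{\max}$, and $x(\xi)=0$ otherwise.
3. Apply Lemma 3.2 to the real parts of the values obtained.

*Proof of Theorem 1.3.* We take $A'$ in Lemma 2.3 so large that its errors do not affect the following estimates.

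Fix $R$. There are $O(B^3)$ distinct sets $\{w_R>v\}$ with $v\geq 0$. Let $n(v)$ be the number of samples in such a set. If its expectation exceeds $\Lambda$, then by Chernoff's inequality $n(v)$ falls below half of it with probability at most $e^{-\Lambda/8}$. Hence, with probability $1-o(1)$,
$$\mathsf p(w_R>v)\le\frac{2n(v)+\Lambda}{s} \tag{6}$$
holds for all $v$ and all grid rotations.

Taking $v=w_{\max}$ and using the Cauchy–Schwarz inequality, we see that the discarded frequencies change $F_j$ by at most $2\sqrt{\Lambda/s}\le\eta/2$. Integrating (6) gives
$$\sum_{w_R(\xi)\le w_{\max}}\mathsf p(\xi)w_R(\xi)\le\int_0^{w_{\max}}\mathsf p(w_R>v)\,dv\le2\bar w+\frac{\Lambda w_{\max}}s\le(2+\Lambda)\bar w .$$
Since $q_j^3\le512\cdot8^j$ and $|b|^2\le2\mathsf p$, the number $\mathcal E$ in Step 2 is admissible. With probability $1-o(1)$, all grid values are therefore accurate to $\eta$, and the output is correct.

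Whether or not (6) holds, one rotation costs $\tilde O((1+\bar w)/\varepsilon^2)$ operations and produces at most that many nonzero values. By (5), $\mathbb E\bar w=O(\kappa(f))$. Summation over the rotations completes the proof. ∎

With full FFTs in Step 2, we recover exhaustive search, at cost $\tilde O(B^6)$ for every $\varepsilon\ge B^{-A}$.

### 3.4 Fast rotational matching

*Proof of Theorem 1.5(i).* Group the coefficients into vectors $u_\nu,v_\nu\in\mathbb C^{2l+1}$, where $\nu=l$ on the sphere and $\nu=(n,l)$ in $\mathcal G_B$. Their norms are computed in one pass over each input. With the Wigner matrices $D^l$, we have
$$C(R)=\sum_\nu w_\nu c_\nu(R),\qquad w_\nu:=\|u_\nu\|\|v_\nu\|,\qquad c_\nu(R):=\frac{\langle D^l(R)u_\nu,v_\nu\rangle}{w_\nu},$$
where terms with $w_\nu=0$ are omitted. The $c_\nu$ are real and bounded by one, and $w:=\sum_\nu w_\nu\le1$. We may assume $w>0$.

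We first apply Maurey's sampling argument. Draw $s=O(\varepsilon^{-2}\log B)$ indices with probabilities $w_\nu/w$, and put $C^*:=(w/s)\sum_ic_{\nu_i}$. Use Hoeffding's inequality on a grid of Euler angles with spacing $\varepsilon/(100B)$, and Bernstein's inequality between the grid points. This gives $\sup|C-C^*|\le\varepsilon/4$ with probability $1-o(1)$.

For a sampled index, diagonalize $D^l(R_y(\omega_2))=U\operatorname{diag}(e^{-ih\omega_2})U^*$, as in [Risbo, 1996; Kovacs and Wriggers, 2002]. The columns of $U$ are the eigenvectors of an irreducible tridiagonal matrix with known eigenvalues. So $U$ costs $O(B^2)$ operations, and so does $u:=D^l(R_0)u_\nu/\|u_\nu\|$. With $v:=v_\nu/\|v_\nu\|$ and the parametrization (4),
$$c_\nu=\sum_{m,h,m'}\overline{v_m}\,U_{mh}\overline{U_{m'h}}\,u_{m'}\;e^{-i(m\omega_1+h\omega_2+m'\omega_3)}. \tag{7}$$
Any single coefficient in (7) is now available at constant cost. The sum of their squared moduli is
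$$E_\nu=\sum_h\Big(\sum_m|v_mU_{mh}|^2\Big)\Big(\sum_{m'}|u_{m'}U_{m'h}|^2\Big),$$
which costs $O(B^2)$ operations. Schur orthogonality gives $\mathbb E_{R_0}|u_{m'}|^2=1/(2l+1)$, and hence $\mathbb E_{R_0}E_\nu=1/(2l+1)$.

Let $F_j$ be the part of $C^*$ with $2^{j-1}\le l<2^j$, and $F_0$ the part with $l=0$. An oracle for the coefficients of $F_j$ picks $i\le s$ uniformly. It returns $w$ times the coefficient of $c_{\nu_i}$ if this term belongs to $F_j$, and zero otherwise. In Lemma 3.1 we may take
$$\mathcal E=\frac{q_j^3}{s}\sum_{i\text{ of scale }j}E_{\nu_i},$$
whose expectation is $O(4^j)=O(B^2)$. Lemma 3.1, followed by Lemma 3.2 with $d=0$, maximizes $C^*$ within $\varepsilon/2$ at expected cost $\tilde O(B^2/\varepsilon^2)$. ∎

## 4 Lower bounds

We reduce $k$-SAT to a family of matching problems. An assignment is stored in the coordinates of $d$ anchor points that move with $f$. These form the columns of a $3\times d$ matrix $Y$.

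A point source at an affine combination $Y\lambda$ of the anchors reads a plane wave in $g$ with direction $\mu$. It thus sees only the number $\mu^{\mathrm T}Y\lambda$. If distinct matrix entries use distinct primes, however, this one number can reveal all variables of a clause.

In this section, $k$ is fixed and the formula has $n$ variables and $m\ge1$ distinct clauses. We write "poly" for quantities bounded by $n^{O(k)}$, and $\hat x:=x/|x|$.

### 4.1 Encoding a formula by plane waves

**Lemma 4.1.** *Let $d\in\{2,3\}$. In polynomial time one can construct an integer $N=2^{n/(3d)+o(n)}$, a number $V$, and a decoding of integer $3\times d$ matrices into assignments. The decoding is surjective on every integer translate of $\{0,\dots,N-1\}^{3\times d}$. One also obtains* probes *$(\mu_c,\lambda_c,\psi_c)$, with $\mu_c\in\mathbb Z^3$, $\lambda_c\in\mathbb Z^d$, $\sum_j\lambda_{cj}=1$, and real functions*
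$$\psi_c(x)=\sum_{s\in S_c}\gamma_{cs}\,\mathrm e(sx),\qquad S_c=-S_c\not\ni0 .$$
*The number of terms and the magnitudes of all these data are poly. Moreover:*

*(i) Put $\varrho_c:=|\mu_c|$ if $d=3$, and $\varrho_c:=|\mu_c\times(\lambda_c,0)|$ if $d=2$. Then $\varrho_c\ge1$. The numbers $\varrho_cs$, over all $c$ and all positive $s\in S_c$, are at least one and have mutual distances at least one.*

*(ii) If an integer matrix $Y$ decodes to a satisfying assignment, then $\sum_c\psi_c(\mu_c^{\mathrm T}Y\lambda_c)=V$.*

*(iii) If $Y$ is real, $A_c\in[0,1]$, and $\sum_cA_c\psi_c(\mu_c^{\mathrm T}Y\lambda_c)\ge V-1/2$, then $Y$ is entrywise within $1/5$ of an integer matrix that decodes to a satisfying assignment.*

*Proof.* Let $h:=\lceil2\log_2n\rceil$. Assign to each entry $(i,j)$ its own set of $\lceil n/(3dh)\rceil$ primes from $(2^h,2^{h+1})$, the sets being disjoint. For large $n$ there are enough primes. A prime $p$ assigned to $(i,j)$ stores $h$ variables, namely the last $h$ binary digits of $Y_{ij}\bmod p$. By the Chinese remainder theorem, we may take $N:=2^{(h+1)\lceil n/(3dh)\rceil}$.

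For a clause $c$, let $M$ be the product of the at most $k$ primes involved. Choose $\mu_c$ and $\lambda_c$ with entries $O(M)$ such that
$$\mu_c\equiv e_i,\qquad\lambda_c\equiv e_j\pmod p$$
whenever $p\mid M$ is assigned to $(i,j)$. Then $\sum_j\lambda_{cj}\equiv1\pmod M$. By adding multiples of $M$, we arrange that $\sum_j\lambda_{cj}=1$ and $\mu_{c3}\ne0$.

Now $\mu_c^{\mathrm T}Y\lambda_c\equiv Y_{ij}\pmod p$ for each of these primes. The truth value of the clause is therefore a function of $x=\mu_c^{\mathrm T}Y\lambda_c$ modulo $M$. On the integers, this function agrees with
$$\varphi_c(x)=\operatorname{Re}\sum_{r=0}^{M-1}\gamma_r\,\mathrm e\big((r/M+n_r)x\big),\qquad|\gamma_r|\le1,$$
where the integers $n_r$ are at our disposal. We set
$$\psi_c(x):=\varphi_c(x)+W\cos(2\pi r_cx),\qquad r_c\in\mathbb N .$$

We add $3d$ further probes, with $\lambda_c=e_j$ and $\mu_c\in\{e_1+e_3,\,e_2+e_3,\,e_3\}$. For these we take
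$$\psi_c(x):=W\cos(2\pi r_cx)+W\cos(2\pi(r_c+1)x).$$
Every probe has $\mu_{c3}\neq0$ and $\lambda_c\ne0$, so $\varrho_c\ge1$. Choosing the integers $n_r$ and $r_c$ in turn, each just large enough, gives (i) with poly magnitudes.

Let $\Gamma\ge1$ be a poly bound for $\sum_c\sup|\varphi_c|$ and for the Lipschitz constant of $Y\mapsto\sum_c\varphi_c(\mu_c^{\mathrm T}Y\lambda_c)$ in the maximum norm. Put $W:=100\Gamma^3$ and $V:=LW+m$, where $L$ counts the cosines with weight $W$. Then (ii) is immediate.

Under the assumption of (iii), the nonnegative deficits $1-A_c\cos(\cdot)$ of these $L$ terms sum to at most $\Gamma/W$. Thus every $A_c$ and every such cosine is at least $1-\Gamma/W$. We have $\cos2\pi x\le1-8\operatorname{dist}(x,\mathbb Z)^2$. Subtracting the arguments belonging to $r_c+1$ and $r_c$, and then those belonging to $e_i+e_3$ and $e_3$, gives
$$\operatorname{dist}(Y_{ij},\mathbb Z)\le4\sqrt{\Gamma/(8W)}\le\frac1{5\Gamma}.$$
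The assumption also implies $\sum_cA_c\varphi_c\ge m-1/2$. Replacing each $A_c$ by one changes this sum by at most $1/100$. Rounding $Y$ changes it by at most $1/5$. The rounded matrix hence satisfies more than $m-1$ clauses. ∎

Below, $K:=\lceil N^\sigma\rceil$ for a small $\sigma>0$ that does not depend on $k$. Every fixed positive power of $K$ eventually exceeds every poly quantity. We fix an explicit smooth even function $\chi$ with $0\le\chi\le1$, equal to one on $[-1,1]$ and supported in $[-2,2]$.

### 4.2 Rigid motions

*Proof of Theorem 1.4.* Apply Lemma 4.1 with $d=3$, and set
$$B:=NK^4,\qquad\ell:=\frac1{NK^2},\qquad T:=K^2B^{1-\beta},\qquad\theta:=B^{-z/2}.$$
Here $\ell$ is the lattice spacing for the anchors, $T$ the thickness of the frequency shells, and $\theta$ the angular range covered by one instance. Since $\beta>0$ and $z<2$, a small $\sigma$ ensures $K^2\le T\le NK^2$ and $\theta\ge1/N$.

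*Step 1: Reference triangles.* Take all triangles with vertices $0$, $(u,0,0)$, and $(v,w,0)$, where $u,v,w\in K^{-1}\mathbb Z\cap[-2N,2N]$. Rotate each by every element of a $\theta$-net of $SO(3)$, and round the coordinates to $K^{-1}\mathbb Z$. This gives
$$O\big((NK)^3\theta^{-3}\big)=O(B^{3+3z/2})$$
matrices $Y^0$ with columns $y_j^0$. For a pose $(R,t)$, let $Y(R,t)$ be the matrix with columns $Ry_j^0+t/\ell$.

Every triangle is congruent to one in the above standard position. Hence every matrix in $[0,N)^{3\times3}$ is within $O(1/K)$ of $Y(R,t)$ for some $Y^0$ and some pose with $\|R-I\|\le\theta$.

*Step 2: The functions.* Put $\xi_{cs}:=2\pi s\mu_c/\ell$ and $x_c:=\ell Y^0\lambda_c$, so that $|x_c|\le\mathrm{poly}/K^2$. Define
$$\Phi_c(\xi):=\chi\Big(\frac{|\hat\xi\times\hat\mu_c|}{\theta}\Big)\sum_{s\in S_c,\,s>0}\chi\Big(\frac{|\xi|-|\xi_{cs}|}{T}\Big),\qquad
\Psi(\zeta):=\frac{e^{-|\zeta|^2/(2K^2)}}{(2\pi K^2)^{3/2}}\,\chi\Big(\frac{|\zeta|}{K^{3/2}}\Big),$$
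and
$$a(\xi):=\sum_c\Phi_c(\xi)e^{-i\xi\cdot x_c},\qquad b(\xi):=\sum_c\sum_{s\in S_c}\gamma_{cs}\Psi(\xi-\xi_{cs}).$$
By Lemma 4.1(i), the radii $|\xi_{cs}|$ with $s>0$ are at least $2\pi NK^2$ and are separated by at least that amount. All shells are therefore disjoint and avoid the origin.

Both $a$ and $b$ are Fourier transforms of real functions, and both satisfy the assumptions of Lemma 2.4. Let $f,g\in\mathcal G_B$ be the corresponding projections, with coefficients rounded to a sufficiently large multiple of $\log B$ bits.

*Step 3: The overlap.* Insert $a$ and $b$ into (1). Rotations preserve the shells, so the bump at $\xi_{cs}$ meets only $\Phi_c$. On this bump, the radial factor of $\Phi_c$ equals one. The angular factor has gradient $O(1/(\theta NK^2))=O(K^{-2})$, while $\int|\zeta|\Psi(\zeta)\,d\zeta=O(K)$. Replacing that factor by its central value thus causes an error $O(1/K)$.

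Since the entries of $\lambda_c$ sum to one, $Rx_c+t=\ell Y(R,t)\lambda_c$. Uniformly over all poses, we obtain
$$C(R,t)=\sum_cA_c\,\psi_c\big(\mu_c^{\mathrm T}Y(R,t)\lambda_c\big)+o(1), \tag{8}$$
where
$$A_c=\chi\Big(\frac{|R^{-1}\hat\mu_c\times\hat\mu_c|}\theta\Big)\,e^{-K^2|Rx_c+t|^2/2}\in[0,1].$$

*Step 4: Norms and concentration.* We have $\|a\|^2\le\mathrm{poly}\cdot T(\theta NK^2)^2$ and $\|b\|\le\mathrm{poly}\cdot K^{-3/2}$. Hence
$$B^{-\alpha}\|f\|\|g\|\le\mathrm{poly}\cdot K^{-5/2}B^{(3-2\alpha-\beta-z)/2}=o(1). \tag{9}$$

On each shell, $|a|^2$ is the product of an angular factor and a radial factor that equals one on an interval of length $2T$. So $\int_{|\xi|=r}|a|^2\,dS\le4\|a\|^2/T$ for all $r$. Also $\|a\|\ge1$. By (2) and Lemma 2.4, projection and rounding preserve this bound up to a constant. It follows that $\kappa(f)=O(B/T)\le B^\beta$.

*Step 5: Deciding the formula.* Run a matching algorithm with accuracy $B^{-\alpha}$ for every $Y^0$. For each returned pose, round $Y(R,t)$, decode it, and test the assignment. An unsatisfiable formula is never accepted.

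Suppose that the formula is satisfiable. Apply Step 1 to a matrix in $\{0,\dots,N-1\}^{3\times3}$ that encodes a solution. At the resulting pose, all angular factors equal one and $|Rx_c+t|\le\mathrm{poly}/K^2$. By (8) and Lemma 4.1(ii), this instance has $\sup C\ge V-o(1)$.

By (9), with probability at least $2/3$ the returned pose also has $C\ge V-o(1)$. By (8) and Lemma 4.1(iii), it yields a satisfying assignment.

*Step 6: The cost.* We compute coefficients by the lattice sums of Lemma 2.4. The $O(B^6)$ values of basis functions on $\Xi$ are tabulated once. Their explicit formulas can be summed with $\tilde O(B)$-bit numbers, so the table takes $\tilde O(B^8)$ bit operations.

The function $g$ is the same in all instances. The function $a$ is a sum of pieces $\Phi_ce^{-i\xi\cdot x_c}$, and $x_c$ takes at most $\mathrm{poly}\cdot(NK)^3$ values over all instances. Each piece has at most $\mathrm{poly}\cdot B^{3-\beta}$ lattice points in its support. The coefficients of all pieces therefore cost $\mathrm{poly}\cdot B^{9-\beta}$ bit operations. Each instance is then assembled at cost $\mathrm{poly}\cdot B^3$.

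If matching takes $O(B^{6-3z/2-\delta})$ bit operations, the total is
$$\mathrm{poly}\cdot B^{9-\delta'},\qquad\delta':=\min\{\delta,\ \beta,\ 3-3z/2\}>0 .$$
Now $B=2^{(1+4\sigma)n/9+o(n)}$. Choose $\sigma$ so small that $(1+4\sigma)(9-\delta')<9$. As $\sigma$ and $\delta'$ do not depend on $k$, this contradicts SETH. ∎

### 4.3 Rotations of the sphere

*Proof of Theorem 1.5(ii).* Apply Lemma 4.1 with $d=2$, and put $B:=NK^3$. We regard $\hat\lambda_c$ as a point on the equator.

Assignments are encoded in the box $NK^2(e_1,e_2)+[0,N)^{3\times2}$. Every matrix in this box is within $O(1/K)$ of some $RY^0$, where $Y^0$ has columns $(u,0,0)$ and $(v,w,0)$ with
$$u,v,w\in K^{-1}\mathbb Z,\qquad u-NK^2,\ v,\ w-NK^2=O(N).$$
There are $O((NK)^3)=O(B^3)$ such reference matrices.

Put $x_c:=Y^0\lambda_c$, and let $d_c$ be $|x_c|$ rounded to $K^{-1}\mathbb Z$. For $y\in\mathbb S^2$, define
$$g_c(y):=\chi\big(K\hat\mu_c\cdot(y-\hat\lambda_c)\big)\,\psi_c(d_c\,\mu_c\cdot y).$$

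We claim that different probes occupy different harmonic degrees. The term of $g_c$ with frequency $s$ has the form $Ue^{iS}$, where $S=2\pi sd_c\,\mu_c\cdot y$ and the derivatives of $U$ of order $j$ are $O_j(\mathrm{poly}\cdot K^j)$. On its support,
$$|\nabla S|=2\pi|s|\,d_c\,|\mu_c\times y|=l_{cs}\big(1+O(\mathrm{poly}/K)\big),\qquad l_{cs}:=2\pi|s|\varrho_cNK^2 .$$
The spherical Laplacian satisfies
$$(\Delta+l_{cs}^2)(Ue^{iS})=e^{iS}\big((l_{cs}^2-|\nabla S|^2)U+2i\nabla S\cdot\nabla U+iU\Delta S+\Delta U\big).$$
Each application therefore multiplies the derivative bounds of the amplitude by $O(l_{cs}^2\,\mathrm{poly}/K)$. On the other hand, $|l(l+1)-l_{cs}^2|\ge l_{cs}^2/\mathrm{poly}$ whenever $|l-l_{cs}|>NK^2$.

Iterating, we find that the part of $g_c$ with degrees outside
$$I_c:=\{l:\ |l-l_{cs}|\le NK^2\text{ for some }s\in S_c\}$$
is negligible in the Sobolev space $H^2(\mathbb S^2)$, and hence uniformly. By Lemma 4.1(i), the sets $I_c$ are disjoint. They lie below $B$.

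Let $g$ be the projection of $\sum_cg_c$ onto degrees less than $B$, and set
$$f:=\sum_c\sum_{l\in I_c}Z_l(\hat x_c,\cdot),$$
where $Z_l$ is the reproducing kernel for the harmonics of degree $l$. Then $\|f\|\le B$ and $\|g\|\le\mathrm{poly}/\sqrt K$, so $\|f\|\|g\|/B=o(1)$. Furthermore,
$$C(R)=\sum_cg_c(R\hat x_c)+o(1)=\sum_cA_c\,\psi_c(\mu_c^{\mathrm T}RY^0\lambda_c)+o(1),$$
with $A_c=\chi(K\hat\mu_c\cdot(R\hat x_c-\hat\lambda_c))$. If $RY^0$ is within $O(1/K)$ of the encoding box, then $R\hat x_c=\hat\lambda_c+O(K^{-2})$ and all $A_c$ equal one. The formula is thus decided as in Step 5 above.

It remains to compute the coefficients to $O(\log B)$ bits. Each $g_c$ is zonal about $\hat\mu_c$ and vanishes near $\pm\hat\mu_c$. It depends on the instance only through $d_c$, which takes $\mathrm{poly}\cdot NK$ values. Its Legendre coefficients are integrals over the polar angle of compactly supported functions with $j$th derivatives $O_j(\mathrm{poly}\cdot B^j)$. The trapezoidal rule with $BK$ nodes gives them with negligible error.

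All these coefficients, together with the spherical harmonics at $\hat\mu_c$ and at $e_1$, can be tabulated in $O(B^5)$ bit operations. Since $\hat x_c$ lies on the equator, the harmonics there differ from those at $e_1$ only by phases. The addition theorem then gives each instance at cost $\mathrm{poly}\cdot B^2$.

An $O(B^{3-\delta})$ algorithm would solve $k$-SAT at cost $\mathrm{poly}\cdot(B^{6-\delta}+B^5)$, where $B=2^{(1+3\sigma)n/6+o(n)}$. For small $\sigma$, this contradicts SETH. ∎

### 4.4 Completion: the threshold

*Proof of Theorem 1.2.* By Lemma 2.1(iii), the unrestricted problem is the case $\beta=1$. If $2\alpha+\beta\ge3$, Theorem 1.4 applies with $z=0$.

If $2\alpha+\beta<3$, we run Algorithm 1 in fixed-point arithmetic. In Lemma 2.3, we replace the fast polynomial transforms by direct matrix products, at a cost of $O(B^4)$ operations. The $O(B^3)$ matrix entries are values of normalized Laguerre, Legendre, and exponential functions. They have polynomial magnitude and can be tabulated in $\tilde O(B^5)$ bit operations.

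These products, the FFTs, and the interpolations amplify absolute errors only by powers of $B$. The phase decoding in Lemma 3.1 has a constant margin. Thus $O(\log B)$ bits suffice, also for the entries of $R_0$. We stop the algorithm after a large constant times its expected cost bound, which preserves success probability $2/3$. The total is $\tilde O(B^5+B^{3+2\alpha+\beta})$ bit operations, with exponent less than six. ∎

## 5 Discussion, conclusions, and future developments

The threshold has a simple meaning. By (5), the finest-scale part of the normalized overlap has root mean square $O(\sqrt{\kappa/B^3})$. Let $Z:=\varepsilon\sqrt{B^3/\kappa}$ be the tolerance measured in this unit. Theorem 1.3 saves a factor of about $Z^2$ over exhaustive search. Under SETH, and in the range of Theorem 1.4, one cannot save polynomially more than $\max\{1,Z^3\}$.

In particular, at accuracy $1/B$ or finer, no change of basis, branch-and-bound scheme, or use of fast matrix multiplication lowers the worst-case exponent six unless SETH fails. The function $g$ in Section 4.2 is the same in all instances. The conclusion therefore persists when one molecule, such as a fixed receptor, may be preprocessed with $O(B^{9-\delta})$ bit operations.

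The results are asymptotic. The hidden logarithmic factors are substantial, and we report no numerical experiments. The hard instances are highly oscillatory and do not resemble molecular densities, so they do not exclude faster methods under additional physical assumptions. We have also treated the overlap in which each function carries its own Gaussian factor. Prestin and Wülker [2019] consider a variant whose weight stays fixed in space, and our theorems do not address it.

Two quantitative questions are left open. For rigid matching, we have not determined the best saving between $Z^2$ and $Z^3$. On the sphere, Theorem 1.5 places the accuracy at which cubic cost becomes necessary between $B^{-1/2}$ and $B^{-1}$, but does not locate it.
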